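# Uniqueness of Reduced Probabilistic Chemical Reaction Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chemical reaction networks (CRNs) that run belief propagation can be shrunk by retracting their factor graphs, but retraction stops at a loopy core. We ask whether that core is needed when only one variable is stimulated and observed. For generic pairwise models over any finite alphabet, under a combinatorial condition that covers square grids and dense random graphs, we prove that the steady-state response of this one variable determines the hidden graph and all of its tables, up to retraction, series reduction, rescaling and relabeling. These moves are therefore complete, and the reduced model is the unique minimal realization of its response. No mass-action network of any architecture reproduces the response with fewer constants than the reduced model has parameters. The proof identifies the linear zeros of the analytically continued Bethe partition function with exact partition functions of clamped subtrees.

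## 1. Introduction

A cell that performs inference must represent its model of the environment in molecules. Napp and Adams (2013) showed how to compile a factor graph into a CRN whose positive steady states encode fixed points of belief propagation (BP). Each message needs its own species and each table entry its own reactions, so one wants to know how much of a model can be discarded.

**Reduction and its limits.** Sergeant-Perthuis and Boitel (2025) proved that deformation retractions of a factor graph preserve its BP fixed points. Montes and Sergeant-Perthuis (2026) carried these retractions over to compiled CRNs, with the aim of simplifying a biochemical system down to its inputs and outputs of interest. Their method removes the trees attached to a loopy core and makes little or no progress on grids and dense random graphs. This leaves open whether a different reduction, or a quite different network, could produce the same outputs.

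**Inference through one port.** We study the setting most favorable to reduction. Evidence $t\in\mathbb R_{>0}^K$ enters at a single $K$-state variable, the *port*, and only the belief $s$ of that variable is read. Under exact inference $s(x)\propto t(x)c(x)$ for a fixed vector $c$, so any hidden network can be replaced by $K-1$ numbers. Under loopy BP, evidence travels around cycles and returns to the port. We show that it returns carrying the entire hidden model.

**Contributions.** We prove three results:

1. a description of the linear zeros of the BP response, for generic pairwise models on every graph (Theorem 4.6);
2. a reconstruction of the reduced factor graph from the response, which gives a converse to the reduction theorems (Theorem 5.2);
3. minimality of the reduced model among all mass-action networks, and its uniqueness among pairwise models, from finitely many measurements (Theorem 6.1).

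Results 2 and 3 assume that the reduced graph is *accessible* (Definition 4.4). Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2. Main Results

**Reduction (factor graph → kernel).** Deleting hidden leaves and contracting hidden vertices of degree two produces a model that we call the *kernel*. If the kernel has vertex set $V$ and edge set $E$, then after rescaling it has
$$d=(K-1)|V|+(K-1)^2|E|$$
parameters.

**Zeros of the response (BP → exact inference on trees).** The response is an algebraic function of $t$. On its complex branches, the Bethe partition function vanishes along certain hyperplanes. Their coefficients are exact partition functions of subtrees of the kernel with clamped boundary states.

**Reconstruction (response → kernel).** These hyperplanes come without labels, but they can be decoded one vertex at a time. Two generic models, one of them accessible, have the same response if and only if their kernels are isomorphic.

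**Minimality.** Measure the response at $d+1$ random inputs. Almost surely, every mass-action network that matches the measurements has at least $d$ constants, and every pairwise $K$-state model with at most $d$ parameters that matches them has the same kernel. For example, the response at one central site of a square grid determines the grid and its tables, except that each corner is merged into an edge.

## 3. Background

**Factor graphs.** Fix $K\ge2$. A *model* consists of a connected multigraph $G=(V,E)$ containing a cycle, a port $0\in V$, and a positive $K\times K$ table $\psi_e$ on each edge. Vertices other than the port are *hidden*. Loops and parallel edges are allowed, and degrees and products over incident edges count half-edges. Unary factors are multiplied into an incident table. When we write $e=(i,j)$, the rows of $\psi_e$ are the states of $i$.

A model is *generic* if its table entries are algebraically independent over $\mathbb Q$. This holds almost surely when they are drawn from a density.

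**Belief propagation.** Write $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the bilinear pairing, and $\delta_y$ for a standard basis vector. Products and quotients of vectors are entrywise. Put $\lambda_0=t$, and $\lambda_i=\mathbf 1$ for hidden $i$. A BP fixed point is a family of messages satisfying
$$S^{e\to i}=\psi_eP^{j\to e},\qquad P^{i\to e}\propto\lambda_i\circ\prod_{f\ne e}S^{f\to i}\qquad(e=(i,j)).\tag{1}$$
Positive fixed points exist by Brouwer's theorem. Set
$$Z_e=\langle P^{i\to e},S^{e\to i}\rangle,\qquad Z_i=\sum_x\lambda_i(x)\prod_eS^{e\to i}(x),\qquad Z=\frac{\prod_iZ_i}{\prod_eZ_e}.$$
Here $Z$ is the Bethe partition function (Yedidia et al., 2005). The beliefs are
$$b_e=\frac{\psi_e\circ(P^{i\to e}\otimes P^{j\to e})}{Z_e},\qquad b_i=\frac{P^{i\to e}\circ S^{e\to i}}{Z_e}=\frac{\lambda_i\circ\prod_fS^{f\to i}}{Z_i}.\tag{2}$$
A *response* at $t$ is the belief $s=b_0$ at any positive fixed point. We do not assume that this fixed point is unique or stable.

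**Reductions.** Two moves preserve the fixed-point beliefs on surviving vertices.

- *Retraction:* sum out a hidden leaf and absorb the resulting unary factor.
- *Series reduction:* replace a hidden vertex of degree two, with edges $e=(i,j)$ and $f=(j,l)$, by one edge with table $\psi_e\psi_f$.

Both act on tables by dominant polynomial maps over $\mathbb Q$, so they preserve genericity. A model is *reduced* if every hidden vertex has degree at least three. The *kernel* is the reduced model obtained by applying the moves until none is possible.

Every table factors uniquely as $\psi_e(x,y)=c_e\,u_{e,i}(x)u_{e,j}(y)\hat\psi_e(x,y)$, where $u(1)=1$ and the first row and column of $\hat\psi_e$ consist of ones. The *normal form* consists of the tables $\hat\psi_e$ and the unary factors $\prod_eu_{e,i}$. Models on the same graph with the same normal form are *gauge equivalent*. They have the same beliefs, and their values of $Z$ differ by a constant factor. We write $d(\mathcal F)=(K-1)|V|+(K-1)^2|E|$ for the number of free entries in the normal form of the kernel of a model $\mathcal F$.

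Two kernels are *isomorphic* if a graph isomorphism fixing the port, together with permutations of the states at hidden vertices, makes them gauge equivalent.

**Chemical reaction networks.** Consider a mass-action CRN with $K$ input species held at concentrations $t$. Its *constants* are its rate constants and conserved totals. Fix a readout that is a rational function of the concentrations with rational coefficients, such as a normalized concentration vector. The CRN *reproduces* $(t,s)$ if the readout equals $s$ at some isolated steady state with the prescribed totals. We place no restriction on the number of species or the order of the reactions.

## 4. Zeros of the Response

### 4.1 Zeros and poles

Let $k$ be the field generated by the table entries, and let $\Omega\subset\mathbb C$ be an algebraically closed field containing $k$. Suppose the coordinates $t_x$ are algebraically independent over $\Omega$, and choose a positive fixed point.

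**Lemma 4.1 (Derivatives of $Z$).** *For every derivation $D$ of a field containing the tables, the evidence and the messages,*
$$D\log Z=\sum_{e,x,y}b_e(x,y)\,D\log\psi_e(x,y)+\sum_xs_x\,D\log t_x.\tag{3}$$
*Consequently $Z$ and $s$ are algebraic over $k(t)$, and $s$ determines $Z$ up to a factor in $\Omega$.*

**Definition 4.2 (Zeros and poles).** Let $C\in\Omega^K$ have no zero entry, and put $\ell=\langle C,t\rangle$. A *valuation along $C$* is an extension $\nu$ to $\overline{\Omega(t)}$ of the order of vanishing along $\ell$. We call $C$ a *zero* if $\nu(Z)>0$ for some such $\nu$, and a *pole* if $\nu(s_x)<0$ for some such $\nu$ and some $x$. The sets of zeros and poles, taken up to scalar multiples, are $\mathcal Z$ and $\mathcal P$.

By Lemma 4.1, both sets depend only on $(t,s)$. We will use the following fact:

> $(\ast)$ If $s$ is algebraic over $k_1(t)$ for a subfield $k_1\subset\Omega$, then every pole is proportional to a vector over $\overline{k_1}$.

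Indeed, for any other $C$ the order along $\ell$ is trivial on $\overline{k_1}(t)$, so its extensions are trivial on $\overline{k_1(t)}$. Similarly, zeros are defined over $\bar k$. The values $\nu(Z)$ and $\nu(s_x)$ are read from Newton polygons of minimal polynomials, and polynomials irreducible over $\bar k(t)$ stay irreducible over $\Omega(t)$. We may therefore compute $\mathcal Z$ and $\mathcal P$ with $\Omega=\bar k$.

For a generic model, let $\alpha=(e,x,y)$ index table entries, and extend $D_\alpha=\psi_\alpha\,\partial/\partial\psi_\alpha$ to $\overline{k(t)}$.

**Lemma 4.3 (Polar parts).** *Let the model be generic and let $\nu$ be a valuation along $C\in\bar k^K$. There is an element $A$ such that*
$$b_\alpha=A\,D_\alpha\ell+O(1),\qquad s_x=A\,C_xt_x+O(1),$$
*where $O(1)$ has nonnegative valuation. If $\nu(Z)\neq0$, then $\nu(A)=-1$. In particular, $\mathcal Z\subset\mathcal P$. If $C$ is a pole, then for each edge $e$ the matrix $\big(D_{(e,x,y)}\ell/\psi_e(x,y)\big)_{x,y}$ has rank at most one on $\{\ell=0\}$.*

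### 4.2 Clamped trees

**Definition 4.4 (Admissibility and accessibility).** In a reduced model, a set $H\ni0$ is *admissible* if it induces a tree and every vertex of $G-H$ has degree at least two in $G-H$. A path from the port is admissible if it is the tree induced by an admissible set. A model is *accessible* if its kernel is a simple graph in which every vertex lies in an admissible set.

A connected subset of an admissible set that contains the port is again admissible. Each removed vertex has at most one edge to the subset and has degree at least three.

An edge with exactly one end in $H$ is a *boundary edge*. A *clamp* $\sigma$ assigns a state $\sigma_e$ to each boundary edge. It is *coherent* if boundary edges with the same outer end receive the same state. Define
$$C^{H,\sigma}(x)=\sum_{x_H:\,x_0=x}\ \prod_{e=(i,j)\subset H}\psi_e(x_i,x_j)\prod_{\substack{e=(i,j)\\ i\in H,\ j\notin H}}\psi_e(x_i,\sigma_e).$$

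**Proposition 4.5 (Clamped trees occur).** *In a generic reduced model, $C^{H,\sigma}$ is a pole for every admissible $H$ and every clamp $\sigma$. If $\sigma$ is coherent, it is a zero.*

**Theorem 4.6 (Zeros of the response).** *In a generic reduced model,*
$$\mathcal Z=\{C^{H,\sigma}: H\text{ admissible},\ \sigma\text{ coherent}\},$$
*and distinct pairs $(H,\sigma)$ give distinct zeros. If $\nu$ is a valuation along $C^{H,\sigma}$ with $\nu(Z)>0$, then the belief at the outer end of each boundary edge $e$ reduces to $\delta_{\sigma_e}$ modulo $\nu$.*

**Example.** Join the port by a table $\psi$ to a hidden vertex carrying a loop with table $M$. Then $Z$ is an eigenvalue of $\operatorname{diag}(\psi^{\mathsf T}t)M$. The physical branch is the Perron eigenvalue. Another branch vanishes when a coordinate of $\psi^{\mathsf T}t$ does. Hence $\mathcal Z$ consists of the columns of $\psi$, which are the vectors $C^{\{0\},\sigma}$.

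## 5. Reconstruction of the Factor Graph

For adjacent vertices $v\neq j$, let $\Psi_{vj}$ be the entrywise product of the tables joining them. The *local law* at a vertex $v$ without loops is the family of vectors
$$\Lambda_v(\sigma)=\prod_{j\sim v}\Psi_{vj}(\cdot,\sigma_j),$$
each taken up to a scalar. It is the conditional distribution of $v$ given its neighbors, without the evidence.

**Proposition 5.1 (Decoding).** *There is a procedure with input $(\mathcal Z,\mathcal P)$ that, for every generic reduced model, lists the admissible paths. For each such path $\pi$, ending at $v$, it assigns labels to the neighbors of $v$, to their states and to the states of $v$. In these labels it outputs:*

1. *the local law $\Lambda_v$;*
2. *each zero $C^{\pi,\sigma}$, with the values of $\sigma$ at the neighbors of $v$ outside $\pi$.*

*The port keeps its state labels, and the predecessor of $v$ keeps the state labels assigned along the shorter path. The entries of $\Lambda_v$ are obtained by rational operations from ratios of coordinates of zeros.*

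This holds on every graph. When all vertices can be reached, the local laws determine the model.

**Theorem 5.2 (Completeness of reduction).** *Let $\mathcal F$ and $\mathcal F'$ be generic models, with $\mathcal F$ accessible. The following are equivalent.*

1. *Their kernels are isomorphic.*
2. *They have the same set of responses at every $t$.*
3. *They have a common response at every $t$ in some nonempty open set.*
4. *They have a common response at one $t$ whose coordinates are algebraically independent over the tables of both.*

Nothing is assumed about the size or shape of $\mathcal F'$.

## 6. Minimal Realizations

The next theorem drops all genericity assumptions on the competing system, which may be designed after the measurements are known.

**Theorem 6.1 (Unique minimal realization).** *Let $\mathcal F$ be generic and accessible, and put $d=d(\mathcal F)$. Let $t^{(1)},\dots,t^{(d+1)}$ have coordinates that are algebraically independent over its tables. Let $s^{(r)}$ be any response at $t^{(r)}$.*

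1. *Every mass-action CRN that reproduces all the pairs $(t^{(r)},s^{(r)})$ has at least $d$ constants.*
2. *Every model $\mathcal F'$ with these responses satisfies $d(\mathcal F')\ge d$. Equality holds only if its kernel is isomorphic to that of $\mathcal F$.*

**Proposition 6.2 (Accessible families).** *A model is accessible if its kernel is simple and satisfies one of the following conditions:*

1. *it has girth at least five;*
2. *it has no triangles and all hidden degrees are at least four;*
3. *all hidden degrees are at least five.*

*A model on the grid $\{0,\dots,m\}^2$ is accessible whenever the port is at distance at least two from the border.*

Condition 3 holds with high probability for $G(n,p)$ with $np\ge(1+\epsilon)\ln n$ (Bollobás, 2001). For grids and dense random graphs, the lack of compression observed by Montes and Sergeant-Perthuis thus reflects an obstruction that applies to every exact reduction.

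## Future Work

Some kernels, such as $K_4$, are not accessible. For them we recover only the local laws along admissible paths, and we leave the full statement open. We also leave open factors of higher arity. Finally, our theorems concern exact agreement. We prove no stability estimate, and approximate reductions may be much smaller.

## Appendix A. Reduction and Identification of Networks

Montes and Sergeant-Perthuis reconstruct a factor graph from the full list of reactions and rates of a compiled CRN. Here that list is hidden. Series reduction is standard; it also appears with leaf deletion in *The Geometry of Exact Recovery in Belief Propagation* (arXiv:2612.35983). We claim no novelty for the moves themselves.

Complex BP fixed points were studied by Knoll et al. (2018). For binary models, Watanabe (2026a) counts them, using a parametrization by beliefs and ramified charts at strong field. Lemma B.1 and the outer part of the construction in Proposition 4.5 are $K$-state versions of these two devices. Watanabe (2026b) proves finiteness of the set of fixed points by counting valuations in the Bethe function, and equation (8) below is a count of the same kind. Those papers study the fixed points of a given model, whereas we recover the model from one belief.

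The idea of recovering a hidden architecture from complex singularities of its output is due to Fefferman (1994), for feedforward neural networks. Curtis et al. (1998) prove completeness of local moves for planar resistor networks observed along their boundary. For a single loop at the port, BP is an eigenvalue problem (Weiss, 2000), and identification becomes the principal minor problem studied by Loewy (1986). The passage to finitely many experiments is in the spirit of Sontag (2002).

## Appendix B. Proofs of Propositions, Lemmas, and Theorems

We use standard facts in characteristic zero. Derivations extend uniquely to algebraic extensions. An element is algebraic over a subfield exactly when every derivation vanishing on that subfield kills it. Valuations extend to algebraic extensions, and extensions of a discrete valuation are described by Puiseux series.

### B.1 The fixed-point variety

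**Proof of Lemma 4.1.** Regard $Z$ as a function of $\psi$, $t$ and $P$, with $S=\psi P$. At a fixed point, (2) gives
$$\frac{\partial\log Z}{\partial P^{j\to e}(y)}=\sum_x\frac{b_i(x)\psi_e(x,y)}{S^{e\to i}(x)}-\frac{S^{e\to j}(y)}{Z_e}=0.$$
The logarithmic derivatives of $Z_i$, $Z_j$ and $Z_e$ with respect to $\psi_e(x,y)$ through this edge all equal $b_e(x,y)$. That of $Z_0$ with respect to $t_x$ is $s_x$. This proves (3).

Every derivation vanishing on $k(t)$ therefore kills $Z$, so $Z$ is algebraic over $k(t)$. So is $s_x=t_x\partial_{t_x}\log Z$. Finally, an element of $\overline{\Omega(t)}$ killed by all the $\partial_{t_x}$ lies in $\Omega$. ∎

Let $\mathcal X$ be the variety of complex solutions $(\psi,t,P)$ of (1), with messages taken up to scalars, on which all entries of $\psi,t,P,S$ and all $Z_e$ are nonzero.

**Lemma B.1.** *The variety $\mathcal X$ is isomorphic over $\mathbb Q$ to an open subset of affine space of dimension $K^2|E|+K$. If the entries of $(\psi,t)$ are algebraically independent, every positive fixed point is a generic point of $\mathcal X$ and is algebraic over $k(t)$.*

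*Proof.* Take as coordinates:

- normalized beliefs with consistent marginals, giving $(K-1)|V|+(K-1)^2|E|$ coordinates;
- the classes of the $S^{e\to i}$, omitting one half-edge at each hidden vertex, giving $(K-1)(2|E|-|V|+1)$ coordinates;
- the $|E|+1$ numbers $\psi_e(1,1)$ and $t_1$.

The inverse map recovers the omitted messages and $t$ from $b_i\propto\lambda_i\circ\prod_eS^{e\to i}$. It then sets $P^{i\to e}\propto b_i/S^{e\to i}$ and $\psi_e\propto b_e/(P^{i\to e}\otimes P^{j\to e})$. Consistency of the marginals gives (1). The number of coordinates equals the number of entries of $(\psi,t)$, which implies the second statement. ∎

**Proof of Lemma 4.3.** Use $t_1,\dots,t_{K-1},\ell$ as coordinates. Embed $\overline{k(t)}$, compatibly with $\nu$, in the field of Puiseux series in $\ell$ with coefficients in
$$\kappa=\overline{k(t_1,\dots,t_{K-1})}.$$
Put $A=\partial_\ell\log Z$. Its valuation is $-1$ when $\nu(Z)\ne0$.

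By the chain rule, $D_\alpha=D'_\alpha+(D_\alpha\ell)\partial_\ell$, where $D'_\alpha$ acts on the coefficients of a series. Hence $\nu(D'_\alpha Z/Z)\ge0$, and (3) gives the formula for $b_\alpha=D_\alpha\log Z$. The same argument applies to $t_x\partial_{t_x}$.

If $\nu(s_x)<0$, then $\nu(A)<0$, so $b_\alpha/A$ reduces to $D_\alpha\ell$. The rank statement follows because $b_e/\psi_e$ has rank one. ∎

### B.2 Existence of zeros and poles

**Proof of Proposition 4.5.** Put $C=C^{H,\sigma}$ and $\Pi=\{\langle C,t\rangle=0\}$. We construct a curve in $\mathcal X$, with parameter $\varepsilon$, whose evidence tends to a generic point of $\Pi$.

*Step 1: the clamped tree.* Run unnormalized BP on $H$, with input $\delta_{\sigma_e}$ on each boundary edge. Messages toward the port are positive and independent of $t$. Each message away from the port is an invertible linear function of $t$, and its pairing with the opposite message is $\langle C,t\rangle$. As $t$ ranges over $\Pi$, it therefore ranges over the hyperplane orthogonal to the opposite message.

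Keep $t_1,\dots,t_{K-1}$ and choose $t_K$ so that $t\in\Pi$. Let $z_e$ be the message delivered to the outer end of a boundary edge $e$. Then $z_e(\sigma_e)=0$ and the other entries of $z_e$ are nonzero. All other messages away from the port have no zero entry.

*Step 2: edges outside $H$.* For $j\notin H$, let $n_j(y)$ be the number of boundary edges at $j$ clamped to $y$. Choose $y_j$ maximizing $n_j$, and let $p_j\ge2$ be the degree of $j$ in $G-H$. We seek beliefs with small ratios
$$r_j(y)=b_j(y)/b_j(y_j),\qquad y\neq y_j.$$

For an edge $e=(j,l)$ of $G-H$, normalize $S^{e\to j}(y_j)=S^{e\to l}(y_l)=1$. Put $P^{l\to e}=\psi_e^{-1}S^{e\to j}$ and $P^{j\to e}=\psi_e^{-\mathsf T}S^{e\to l}$. The conditions $P\circ S\propto b$ read
$$S^{e\to j}(y)\,\frac{P^{j\to e}(y)}{P^{j\to e}(y_j)}=r_j(y),$$
and likewise at $l$. The matrix $\psi_e^{-1}$ has no zero entry. At $S^{e\to j}=\delta_{y_j}$, $S^{e\to l}=\delta_{y_l}$, the Jacobian of this system is therefore diagonal and invertible. The inverse function theorem gives $S^{e\to j}(y)=r_j(y)U_{e,j,y}(r)$, with $U_{e,j,y}$ analytic and nonzero near $r=0$. Also $Z_e\ne0$ there. The two ends of a loop are treated in the same way.

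*Step 3: vertices outside $H$.* On a boundary edge $e$ with outer end $j$, set
$$S^{e\to j}(\sigma_e)=\varepsilon b_j(\sigma_e),\qquad S^{e\to j}(y)=z_e(y)\ \ (y\ne\sigma_e),\qquad P^{j\to e}=\varepsilon b_j/S^{e\to j}.$$
Then $S^{e\to j}\to z_e$ and $P^{j\to e}\to\delta_{\sigma_e}$ as $\varepsilon\to0$, and their pairing is $\varepsilon$.

Give each $j\notin H$ a unary factor $h_j$, equal to a rational number $\eta>0$ at $y_j$ and to $1$ elsewhere. The remaining equation at $j$ is $h_j\circ\prod_eS^{e\to j}\propto b_j$. It takes the form
$$r_j(y)^{\,p_j+n_j(y)-1}\,W_{j,y}(r)=\eta\,\varepsilon^{\,n_j(y_j)-n_j(y)},$$
with $W_{j,y}$ analytic, nonzero near $0$, and independent of $\eta$ and $\varepsilon$. The exponent on the left is at least one, and the exponent on the right is nonnegative. After taking roots, the left sides form a local coordinate system at $r=0$. For small fixed $\eta$, we obtain a small solution $r(\varepsilon)$ whose entries are nonzero convergent Puiseux series.

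Absorb each $h_j$ into a table of $G-H$. This preserves algebraic independence and does not affect $C$.

*Step 4: matching.* Run unnormalized BP on $H$ again, now with inputs $P^{j\to e}(\varepsilon)$. Adjust $t_K$ so that the partition function of the tree equals $\varepsilon$. On a boundary edge $e=(i,j)$, this delivers a message $\widetilde S\to z_e$ with $\langle P^{j\to e},\widetilde S\rangle=\varepsilon$. Replace $\psi_e$ by
$$\psi_e+\frac{\delta_1}{P^{i\to e}(1)}\otimes(S^{e\to j}-\widetilde S).$$
This table tends to $\psi_e$. It delivers $S^{e\to j}$ to $j$. It leaves the message to $i$ unchanged, since $\langle P^{j\to e},S^{e\to j}-\widetilde S\rangle=0$. We have constructed a curve in $\mathcal X$.

Along this curve, $s$ has a pole. The factors $Z_i$ for $i\in H$ and $Z_e$ for edges touching $H$ all equal $\varepsilon$. For $j\notin H$, the order of $Z_j$ is $n_j(y_j)$. Hence
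$$\operatorname{ord}_\varepsilon Z=1-\sum_{j\notin H}\sum_{y\ne y_j}n_j(y),$$
which equals $1$ when $\sigma$ is coherent.

*Step 5: transfer.* In the coordinates of Lemma B.1, add $\varepsilon^N\xi_a$ to each coordinate. Here the $\xi_a$ are algebraically independent over the countable field generated by the coefficients of the curve. For large $N$, this preserves all the limits and orders above, and it makes the curve a generic point of $\mathcal X$ over $\mathbb Q$.

The order in $\varepsilon$ now defines a valuation on $\mathbb Q(\mathcal X)$. It is trivial on the subfield generated by the tables and $t_1,\dots,t_{K-1}$, because their limits are algebraically independent. It is positive on $\langle C,t\rangle$. By Lemma B.1, it transfers to the field of our actual fixed point. After extension and rescaling, it is a valuation along $C$ with the required properties. ∎

### B.3 Classification of zeros

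**Proof of Theorem 4.6.** One inclusion is Proposition 4.5. Conversely, let $\nu$ be a valuation along $C$ with $\nu(Z)>0$. Then $\nu(A)=-1$. The residue field $\kappa$ is an algebraic closure of the function field of $\Pi=\{\ell=0\}$.

Let $\mu_e$ and $\mu_i$ be the residues of $b_e/A$ and $b_i/A$. By Lemma 4.3, their entries are linear forms on $\Pi$ with coefficients in $\bar k$, and $\mu_0=C\circ t$. A linear form vanishing on $\Pi$ is a multiple of $\ell$. Thus an entry of a belief has valuation $-1$ if the corresponding entry of $\mu$ is nonzero, and has nonnegative valuation otherwise.

Call $e$ *polar* if $\mu_e\ne0$, and put $H=\{i:\mu_i\neq0\}$. Then $0\in H$, and every edge touching $H$ is polar.

Scale each $P$ so that its minimum valuation is zero. The same then holds for each $S$, since $\psi_e\in GL_K(\bar k)$. By (2), $\nu(Z_e)$ is $1$ on polar edges and $0$ on the others. For a polar edge, let $\rho_e\neq0$ be the residue of $1/(AZ_e)$. In $\kappa$ we have
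$$\mu_e=\rho_e\,\psi_e\circ(P^{i\to e}\otimes P^{j\to e}),\qquad\mu_i=\rho_e\,P^{i\to e}\circ S^{e\to i}.\tag{4}$$
If $\mu_i(x)\ne0$, all the $S^{e\to i}(x)$ are units. So for $i\in H$ we have $\nu(Z_i)=1$, and the product rule in (1) holds in $\kappa$ with nonzero proportionality constants.

*Step 1: a conservation law.* We work with differentials of $\kappa$ over $\mathbb Q$. The forms $d\log\psi_\alpha$ are linearly independent. For each end $i$ of a polar edge $e$, put
$$\omega_{i,e}=\rho_e\langle S^{e\to i},dP^{i\to e}\rangle=-\rho_e\langle P^{i\to e},dS^{e\to i}\rangle.$$
The two expressions agree because $Z_e=0$ in $\kappa$. Differentiating that same relation gives
$$\omega_{i,e}+\omega_{j,e}+\sum_{x,y}\mu_e(x,y)\,d\log\psi_e(x,y)=0.\tag{5}$$

If $j\notin H$, then $P^{j\to e}\circ S^{e\to j}=0$ in $\kappa$, so $\omega_{j,e}=0$. If $i\in H$ is hidden, (4) shows that $\rho_eP^{i\to e}=\rho_i\prod_{f\ne e}S^{f\to i}$, with $\rho_i$ independent of $e$. Therefore
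$$\sum_e\omega_{i,e}=-\rho_i\,d\Big(\sum_x\prod_eS^{e\to i}(x)\Big)=0.\tag{6}$$

Group the polar edges into classes by linking edges that share an end in $H$. Summing (5) over a class that does not touch the port, and using (6), would give a nontrivial relation among the $d\log\psi_\alpha$. So there is only one class. Thus $H$ is connected, and the polar edges are exactly those touching $H$.

*Step 2: $H$ is a tree.* For $j\notin H$, choose $y_j$ such that $b_j(y_j)$ is a unit. By (2),
$$\nu(Z_j)=\sum_e\nu\big(S^{e\to j}(y_j)\big),\qquad\nu\big(S^{e\to j}(y_j)\big)+\nu\big(P^{j\to e}(y_j)\big)=\nu(Z_e).\tag{7}$$
Both terms in the second equation vanish on nonpolar edges. Writing $E(H)$ for the edges with both ends in $H$, we obtain
$$0<\nu(Z)=|H|-|E(H)|-\sum_{\substack{e\text{ boundary}\\ j\text{ its outer end}}}\nu\big(P^{j\to e}(y_j)\big).\tag{8}$$
Since $H$ is connected, it induces a tree, and the last sum is less than one.

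Root this tree at the port. The *child edges* of $i\in H$ are all its edges except the one to its parent. For an edge $f=(i,j)$ from a parent to a child in $H$, summing (5) and (6) over the subtree at $j$ gives
$$\omega_{j,f}=\sum_{g}\sum_{x,y}\mu_g(x,y)\,d\log\psi_g(x,y),\tag{9}$$
where $g$ runs over the child edges of the vertices of that subtree.

*Step 3: the boundary is clamped.* Call a vector over $\kappa$ *constant* if it is proportional to a vector over $\bar k$. For $i\in H$, let $Q_i$ be the product of the messages arriving along its child edges. We prove by descending the tree that:

> $Q_i$ is constant with no zero entry, and $t\mapsto\mu_i$ is an isomorphism from $\Pi$ onto the space of vectors with sum zero.

At the port, $C\circ t=\mu_0\propto t\circ Q_0$. So the claim holds there, with $Q_0\propto C$.

Assume the claim at $i$, and let $f=(i,j)$ be a child edge. The matrix $\mu_f/\psi_f$ has rank one, and its entries are linear forms. By unique factorization, either $P^{i\to f}$ or $P^{j\to f}$ is constant. In the first case $S^{f\to i}\propto\mu_i/P^{i\to f}$, and in the second $S^{f\to i}$ is constant. Thus $Q_i$ is proportional to a constant vector times $\mu_i^{\,n}$, where $n$ counts the child edges not in the second case. For $K\ge3$ the vector $\mu_i$ is not constant, so $n=0$. For $K=2$ the vector $\mu_i$ is itself constant, so again every child edge is in the second case.

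Rescale so that the residue $p$ of $P^{j\to f}$ lies in $\bar k^K$, and let $Y$ be its support. The vector
$$z=\rho_fS^{f\to j}=\psi_f^{\mathsf T}(\mu_i/S^{f\to i})$$
defines an isomorphism from $\Pi$ onto $p^\perp$, and $\mu_j=z\circ p$. If $|Y|=1$, then $j\notin H$; write $Y=\{\sigma_f\}$. If $|Y|=K$, then $j\in H$ and the claim holds at $j$.

It remains to exclude $2\le|Y|<K$. In that case $j\in H$. Choose $y_0\notin Y$ and $y\in Y$. Since $\omega_{j,f}=\sum_{y'\in Y}z(y')\,dp(y')$, equation (9) shows that for each child edge $g$ of $j$, the matrix $\mu_g$ has entries in
$$L=\bar k\big(z(y'):y'\in Y\big).$$
By (4), all messages on these edges are proportional to vectors over $L$. But $z(y_0)$ is transcendental over $L$. The product rule gives
$$\frac{P^{j\to g}(y_0)}{P^{j\to g}(y)}=\frac{z(y_0)}{z(y)}\prod_{g'\neq g}\frac{S^{g'\to j}(y_0)}{S^{g'\to j}(y)},$$
where $g'$ runs over the child edges of $j$ and all denominators are nonzero. The left side, $z(y)$ and the last product all lie in $L$. Hence $P^{j\to g}(y_0)=0$, so row $y_0$ of $\mu_g$ vanishes for every child edge $g$.

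Since $p(y_0)=0$, some child edge has $S^{g\to j}(y_0)=0$. By (4), this means
$$\sum_{x}\psi_g(y_0,x)\,\frac{\mu_g(y,x)}{\psi_g(y,x)}=0\quad\text{on }\Pi.\tag{10}$$
Normalize $C_1=1$. The vanishing of row $y_0$ of $\mu_g$ says that $D_\alpha C=0$ for every entry $\alpha$ of that row. So $C$ is algebraic over the field $k_1$ generated by the other table entries. The hyperplane $\Pi$ and the forms $\mu_g(y,x)=D_{(g,y,x)}\ell$ are therefore defined over $\overline{k_1}$. The numbers $\psi_g(y_0,x)$ are linearly independent over $\overline{k_1}$, so (10) forces row $y$ of $\mu_g$ to vanish. This contradicts $P^{j\to g}(y)\ne0$.

Every boundary input is thus proportional to some $\delta_{\sigma_e}$. Applying (1) from the leaves to the port gives $C\propto Q_0\propto C^{H,\sigma}$.

*Step 4: coherence and admissibility.* Let $j$ be the outer end of a boundary edge $e$. By Step 3, the residue of $S^{e\to j}$ vanishes at $\sigma_e$ and nowhere else. If $\sigma_e\neq y_j$, then (7) gives $\nu(P^{j\to e}(y_j))=1$, contradicting (8). So $\sigma_e=y_j$ for every permitted choice of $y_j$. Thus $\sigma$ is coherent and $b_j$ reduces to $\delta_{y_j}$.

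Let $R$ be the product of the messages reaching $j$ along boundary edges. Its residue vanishes exactly at $y_j$. If $j$ had no other half-edge, then $b_j\propto R$, which is impossible. If it had exactly one other half-edge $f$, then $P^{j\to f}\propto R$ and $\nu(Z_f)=0$. Then (2) would give $\nu(b_j(y_j))>0$, which is also impossible. Vertices outside $H$ with no boundary edge keep their degree, which is at least three. Hence $H$ is admissible.

Finally, Step 1 of the proof of Proposition 4.5 shows that for $C=C^{H,\sigma}$, the form $D_\alpha\ell$ is nonzero on $\Pi$ exactly for the entries of tables inside $H$ and of clamped columns. So $C$ determines $(H,\sigma)$. ∎

### B.4 Decoding

**Proof of Proposition 5.1.** All vectors are positive and taken up to scalars. If $\mathcal Z$ is empty, there is no admissible path and the procedure stops.

Let $\pi=(v_0,\dots,v_n)$ be an admissible path ending at $v=v_n$. Say that a zero $C^{H,\sigma}$ *follows* $\pi$ if $H$ contains $\pi$ and, for each $a<n$, the vertex $v_{a+1}$ is the only child of $v_a$ in $H$. Let $\mathcal Z_\pi$ be the set of these zeros.

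The *children* of $v$ are its neighbors other than $v_{n-1}$. For $C\in\mathcal Z_\pi$ we have
$$C=T_CQ_C,\qquad Q_C=\prod_{j\text{ child}}\Psi_{vj}\,p_j.$$
The invertible matrix $T_C$ is the product of the tables along $\pi$, alternating with the diagonal matrices formed from the clamped columns at $v_0,\dots,v_{n-1}$. If $j\notin H$, then $p_j=\delta_{\sigma_j}$, and we call $j$ *clamped*. If $j\in H$, then $p_j$ is positive and involves no table incident to $v$. Taking $H=\pi$ shows that all combinations of clamps occur.

Inductively, the procedure knows $\mathcal Z_\pi$, and it knows each $T_C$ up to a scalar and up to right multiplication by one positive monomial matrix independent of $C$. It starts with $\mathcal Z_{(0)}=\mathcal Z$ and $T_C=I$. The monomial matrix permutes and rescales the states of $v$. The steps below respect such changes, so we suppress it. In particular, the set $\mathcal Q=\{Q_C:C\in\mathcal Z_\pi\}$ is known.

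*Step 1: two extreme vectors.* Let $\sigma_j^+$ and $\sigma_j^-$ be the columns of $\Psi_{vj}$ with the largest and smallest ratio of first to second entry. A positive combination of all the columns has a ratio strictly between these. Hence $Q(1)/Q(2)$ is maximized and minimized on $\mathcal Q$ exactly at
$$Q^\pm=\prod_j\Psi_{vj}(\cdot,\sigma_j^\pm).$$

*Step 2: the children.* Put $a_j=\Psi_{vj}(\cdot,\sigma_j^-)/\Psi_{vj}(\cdot,\sigma_j^+)$. Suppose $Q,\widetilde Q\in\mathcal Q$ satisfy $Q\circ\widetilde Q\propto Q^+\circ Q^-$. The entries of the $\Psi_{vj}$ are algebraically independent over the entries of the $p_j$ and $\tilde p_j$. Comparing the first two coordinates and using unique factorization gives $\{p_j,\tilde p_j\}=\{\delta_{\sigma_j^+},\delta_{\sigma_j^-}\}$ for every $j$. Therefore
$$\{Q/Q^+:\ Q\in\mathcal Q,\ Q^+\circ Q^-/Q\in\mathcal Q\}=\Big\{\prod_{j\in J}a_j:\ J\text{ a set of children}\Big\}.$$
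The $a_j$ are multiplicatively independent. They are recovered as the nontrivial elements of this set that are not products of two nontrivial elements of it. They serve as labels for the children.

*Step 3: a test for clamping.* Let $y\neq y'$ and $a=\Psi_{vj}(\cdot,y')/\Psi_{vj}(\cdot,y)$. We claim that
$$T_C(Q_C\circ a)\in\mathcal P\iff j\text{ is clamped to }y\text{ in }C.\tag{11}$$
If $j$ is clamped to $y$, change the clamp to $y'$ on the edges joining $v$ to $j$, and apply Proposition 4.5. The new clamp need not be coherent.

Conversely, let $\tilde\ell=\langle T_C(Q_C\circ a),t\rangle=\sum_xu(x)$, where $u=(T_C^{\mathsf T}t)\circ Q_C\circ a$. No $u(x)$ vanishes identically on $\{\tilde\ell=0\}$. For an edge $f$ from $v$ to $j$, direct differentiation gives
$$\frac{D_{(f,x,r)}\tilde\ell}{u(x)\,\psi_f(x,r)}=\frac{p_j(r)}{(\psi_fp_j)(x)}+\frac{\mathbf 1[r=y']-\mathbf 1[r=y]}{\psi_f(x,r)}.$$
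If the vector in (11) is a pole, this matrix has rank at most one by Lemma 4.3. The ratio of its entries in columns $y$ and $y'$ is a rational function of row $x$ of $\psi_f$, and the same function occurs for every $x$. Unless $p_j\propto\delta_y$, this function has a pole along $\psi_f(x,y)=0$, so it is not constant. It then takes different values on two algebraically independent rows, contradicting the rank bound. This proves (11).

*Step 4: the columns.* Fix $j$. Use (11) with the vectors $a_l$ to select those $C$ in which every child $l\ne j$ is clamped to $\sigma_l^+$. The corresponding vectors $Q_C$ generate a cone with exactly $K$ extreme rays, namely $Q^+\circ a_{j,y}$, where
$$a_{j,y}=\Psi_{vj}(\cdot,y)/\Psi_{vj}(\cdot,\sigma_j^+).$$
This recovers all the $a_{j,y}$ and labels the states of $j$. Test (11) now determines, for every $C\in\mathcal Z_\pi$, which children are clamped and to which states. The zeros in which all children are clamped are the $C^{\pi,\sigma}$.

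*Step 5: extending the path.* Select the zeros in which $j$ is the only unclamped child. By Theorem 4.6 and the remark after Definition 4.4, this set is nonempty exactly when the extended path $\pi j$ is admissible. It then equals $\mathcal Z_{\pi j}$. Fix a representative of each $a_{j,y}$. The new transfer matrix has columns
$$T_C\Big(Q^+\circ\prod_{l\ne j}a_{l,\sigma_l}\circ a_{j,y}\Big),\qquad y=1,\dots,K,$$
up to a common scalar and a column scaling independent of $C$. This continues the induction.

The matrix with columns $a_{j,y}$ is $\Psi_{vj}$ up to a row scaling and the same column scaling. Hence, at the end $v$ of any admissible path, the preceding stage supplies the parent table in the same state coordinates as the $Q_C$. Multiplying its row $\sigma_{v_{n-1}}$ by $Q^+\circ\prod_ja_{j,\sigma_j}$ gives $\Lambda_v(\sigma)$. At the port there is no parent factor.

Order comparisons and membership in $\mathcal P$ are used only to select vectors. All the output numbers are computed rationally from $\mathcal Z$. ∎

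### B.5 Completeness and minimality

**Proof of Theorem 5.2.** The implications $1\Rightarrow2\Rightarrow3$ follow from Section 3. The implication $3\Rightarrow4$ holds because the tables generate a countable field.

Assume 4, and replace both models by their kernels $G$ and $G'$. Let $\Omega$ be the algebraic closure of the field generated by their tables. The models have the same sets $\mathcal Z$ and $\mathcal P$, and $Z/Z'\in\Omega$. One run of the procedure in Proposition 5.1 is therefore valid for both.

For each $v\in G$, choose an admissible path $\pi_v$ ending at $v$. It is matched with an admissible path in $G'$, ending at a vertex $v'$ without loops. The procedure matches the neighbors of $v$ with those of $v'$. It also gives a bijection $\tau_v$ of the states at $v$ and bijections $\tau_{j|v}$ of the states at its neighbors. Under these, $\Lambda_v$ equals $\Lambda'_{v'}$.

*The graph.* The local law determines the cross-ratios
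$$\frac{\Psi(x,y)\Psi(x',y')}{\Psi(x,y')\Psi(x',y)}\qquad(x\neq x',\ y\neq y')$$
of each incident table. In a generic model, different adjacent pairs have disjoint sets of cross-ratios. We therefore obtain a well-defined injection from edges of $G$ to adjacent pairs of $G'$, which maps the edges at $v$ onto the pairs at $v'$.

Distinct vertices of $G$ have distinct sets of incident edges, so $v\mapsto v'$ is injective. The edge $uv$ maps to a pair containing both $u'$ and $v'$. Thus the image is closed under adjacency, and by connectedness it is all of $G'$. This identifies $G$ with the simple graph underlying $G'$, and it fixes the port.

*The states.* We claim that $\tau_{w|v}=\tau_w$ for all adjacent $v,w$. Given the orientation of an edge, a cross-ratio determines its unordered pair of rows and its unordered pair of columns. So $\tau_{w|v}$ and $\tau_w$ agree on all two-element subsets. This proves the claim for $K\ge3$.

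For $K=2$, identify states using the $\tau_v$, and write both models in Ising gauge with states $\pm1$. Then
$$\Lambda_v(\sigma)(x)\propto\exp\Big(x\big(h_v+\sum_jJ_{vj}\sigma_j\big)\Big),$$
where in $G'$ the couplings of parallel edges are added. Equality of the local laws gives $h_v=h'_v$ and $J_{vj}=\pm J'_{vj}$. Since $h_w\ne0$, only one identification of the states at $w$ can give $h_w=h'_w$. This proves the claim when $w$ is the predecessor of $v$ on $\pi_v$.

Otherwise $w\notin\pi_v$. The numbers $e^{h'_i}$ and $e^{J'_f}$ are algebraically independent. Choose a derivation $D$ of $\Omega$ that sends $e^{h'_w}$ to itself and kills the others, and extend it by $Dt=0$. Apply (3) to both models in Ising gauge. Their magnetizations at $w$ satisfy
$$m_w-m'_w=D\log(Z/Z')\in\Omega.$$
Now take a valuation along $C^{\pi_v,\sigma}$ with $\nu(Z)>0$. By Theorem 4.6, applied to each model, $m_w-m'_w$ reduces to $\sigma_w-\tau_{w|v}(\sigma_w)$. If $\tau_{w|v}$ exchanged the two states, the same element of $\Omega$ would equal both $2$ and $-2$. This proves the claim.

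*The tables.* The positive distributions proportional to $\prod\psi_e$ and $\prod\Psi'_{uv}$ now have the same conditional law at every vertex, so they are equal. Hence $G$ is gauge equivalent to the model obtained by merging the parallel edges of $G'$. By Lemma 4.1, $s$ is algebraic over $k_1(t)$, where $k_1$ is generated by the entries of the merged tables $\Psi'$.

Suppose that $G'$ has parallel edges $f,g$ at $v'$. They are boundary edges of the admissible path to $v'$. Start with a coherent clamp of that path, and change it from $y$ to $y'$ on $f$ alone. By Proposition 4.5,
$$T\big(Q\circ\psi'_f(\cdot,y')/\psi'_f(\cdot,y)\big)$$
is a pole, where $T$ and $Q$ have entries in $k_1$. By $(\ast)$, a cross-ratio of $\psi'_f$ is algebraic over $k_1$. This is impossible: $\psi'_f$ is algebraically independent of the merged tables, in which it is multiplied by the generic table $\psi'_g$. So $G'$ is simple and the kernels are isomorphic. ∎

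**Proof of Theorem 6.1.** The local laws determine the normal form of the kernel rationally. Its $d$ entries are algebraically independent. By Proposition 5.1, the coordinate ratios of the zeros therefore generate a field of transcendence degree at least $d$. Since $\mathcal Z\subset\mathcal P$, fact $(\ast)$ gives:

> $(\ast\ast)$ If $t$ is algebraically independent over $k$ and $k_1$ jointly, and a response of $\mathcal F$ at $t$ is algebraic over $k_1(t)$, then $\operatorname{trdeg}_{\mathbb Q}k_1\ge d$.

Suppose $k_1$ is generated by at most $d$ numbers. The $K(d+1)$ input coordinates have transcendence degree at least $K(d+1)-d>(K-1)(d+1)$ over the compositum $kk_1$. So at least one input $t^{(r)}$ is algebraically independent over $kk_1$.

For part 1, suppose the CRN has at most $d$ constants, and let them generate $k_1$. The isolated real solutions of a polynomial system form a finite set definable from its coefficients. By the Tarski–Seidenberg theorem, they are algebraic over the field of coefficients. Thus $s^{(r)}$ is algebraic over $k_1(t^{(r)})$, and $(\ast\ast)$ shows that there are at least $d$ constants.

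For part 2, suppose $d(\mathcal F')\le d$, and let $k_1$ be generated by the normal form of its kernel. Lemma 4.1 and $(\ast\ast)$ show that $d(\mathcal F')=d$ and that the entries of this normal form are algebraically independent.

The tables are in monomial bijection with the normal form together with the $c_e$ and all but one of the $u_{e,i}$ at each vertex. Choose these remaining gauge parameters algebraically independent over $kk_1(t^{(r)})$. This gives a generic reduced model, gauge equivalent to the kernel of $\mathcal F'$, that satisfies condition 4 of Theorem 5.2. Hence the kernels are isomorphic. ∎

**Proof of Proposition 6.2.** A shortest path from the port in a simple graph is induced. A vertex outside it has at most three neighbors on it. It has at most two if there are no triangles, and at most one if the girth is at least five. Under each of conditions 1–3, every outside vertex therefore keeps at least two edges, so the path is admissible.

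The kernel of the grid replaces each corner by a diagonal edge. Let the port be $(a,b)$, with $2\le a,b\le m-2$.

- To reach an interior vertex, use a monotone interior path. Other interior vertices lose at most two of their four edges, and border vertices lose at most one of their three.
- To reach $(x,0)$ with $2\le x\le m-2$, go horizontally to $(x,b)$ and then down. Interior vertices again lose at most two edges. The only border vertices that lose an edge are $(x\pm1,0)$, and each loses one.
- To reach $(1,0)$, extend the path ending at $(2,0)$ by one step. The vertex $(1,1)$ then loses two edges in total, and $(0,1)$ loses one.

All these paths are induced and hence admissible. The remaining vertices are reached by symmetry. ∎
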